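# A short proof of approximative compactness for linear combinations of characteristic functions of half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kainen, Kůrková, and Vogt proved that the linear combinations of $n$ characteristic functions of half-spaces form an approximatively compact subset of $\mathcal{L}_p([0,1]^d)$ for $p\in[1,\infty)$. A short proof is given which uses only dominated convergence and the Bolzano–Weierstrass theorem, and which requires no analysis of the coefficients. The same proof yields their later extension to compact families of characteristic functions on any measure space.

**Keywords.** Best approximation, approximatively compact, proximinal, Heaviside perceptron networks, characteristic functions.

## 1 Introduction

Approximation by linear combinations of $n$ functions, chosen freely from an infinite family, is a nonlinear problem that may have no solution. Even for a compact family, the chosen functions can merge along a minimizing sequence while their coefficients tend to infinity.

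For characteristic functions of half-spaces a solution always exists. Kainen, Kůrková, and Vogt [6] showed that in $\mathcal{L}_p([0,1]^d)$, $p\in[1,\infty)$, every minimizing sequence even has a subsequence converging to a best approximation. In [7] they extended this to compact families of characteristic functions. An earlier result of Chui, Li, and Mhaskar [2] gives subsequences converging almost everywhere (a.e.) in $\mathbb{R}^d$.

This note proves the theorem of [6] in full by a shorter argument. The idea is to replace the half-spaces by their limits while *leaving the coefficients as they are*. This changes the functions only on sets of small measure, and it puts them all in one finite-dimensional space.

## 2 Heaviside perceptron networks

Let $\vartheta$ be the *Heaviside function*, the characteristic function of $[0,\infty)$. Write $H_d$ for the family of all functions on $[0,1]^d$ of the form

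$$\mathbf{x}\mapsto\vartheta(\mathbf{v}\cdot\mathbf{x}+b),\qquad \mathbf{v}\in\mathbb{R}^d,\ b\in\mathbb{R}.$$

The parameter $(\mathbf{v},b)$ can always be taken to be a unit vector of $\mathbb{R}^{d+1}$. Indeed, positive scaling does not change the function, and $(\mathbf{0},0)$ gives the same function as $(\mathbf{0},1)$.

For a family $G$ of functions, put

$$\operatorname{span}_n G=\Big\{\sum_{j=1}^n a_jg_j : a_j\in\mathbb{R},\ g_j\in G\Big\}.$$

Thus $\operatorname{span}_n H_d$ consists of the outputs of networks with one hidden layer of $n$ Heaviside perceptrons. Lebesgue measure is denoted by $\mu$.

## 3 Existence of a best approximation

Let $M$ be a nonempty subset of a normed linear space $X$, and for $f\in X$ put $\|f-M\|=\inf_{u\in M}\|f-u\|$. A sequence $\{u_k\}$ in $M$ is *minimizing* for $f$ if $\|f-u_k\|\to\|f-M\|$. Following Efimov and Stechkin [4], $M$ is *approximatively compact* if, for every $f\in X$, every minimizing sequence has a subsequence converging to an element of $M$. Such a limit is a best approximation to $f$, so $M$ is then *proximinal* (best approximations always exist) and closed.

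Compactness of $H_d$ in $\mathcal{L}_p$ for $p\in[1,\infty)$ is due to Gurvits and Koiran [5], and closedness of $\operatorname{span}_n H_d$ for $p\in(1,\infty)$ to Kůrková [8]. Neither result is assumed below.

**Theorem 3.1** (Kainen, Kůrková, and Vogt [6]) *Let $n,d$ be positive integers and let $1\le p<\infty$. Then $\operatorname{span}_n H_d$ is approximatively compact in $\mathcal{L}_p([0,1]^d)$.*

Half-spaces enter only through the following pointwise form of the compactness of $H_d$. It comes from the parametrization by the unit sphere, as in [6].

**Lemma 3.2** *Every sequence in $H_d$ has a subsequence $\{g_k\}$ for which there is $g\in H_d$ such that, for almost every $\mathbf{x}$, one has $g_k(\mathbf{x})=g(\mathbf{x})$ for all sufficiently large $k$.*

**Proof.** Choose a subsequence whose unit parameters $(\mathbf{v}_k,b_k)$ converge to a unit vector $(\mathbf{v},b)$, and put $g(\mathbf{x})=\vartheta(\mathbf{v}\cdot\mathbf{x}+b)$. The equation $\mathbf{v}\cdot\mathbf{x}+b=0$ defines a hyperplane or the empty set. At every other point, $\mathbf{v}_k\cdot\mathbf{x}+b_k$ eventually has the sign of $\mathbf{v}\cdot\mathbf{x}+b$. □

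**Proof of Theorem 3.1**

Let $f\in\mathcal{L}_p([0,1]^d)$, let $\delta=\|f-\operatorname{span}_n H_d\|_p$, and let $u_k=\sum_{j=1}^n a_{jk}g_{jk}$, with $g_{jk}\in H_d$, satisfy $\|f-u_k\|_p\to\delta$. In particular, $\{u_k\}$ is bounded in $\mathcal{L}_p$. Pass to a subsequence along which, for each $j$, the functions $g_{jk}$ tend to some $g_j\in H_d$ in the sense of Lemma 3.2. Put

$$h_k=\sum_{j=1}^n a_{jk}g_j,\qquad A_k=\{\mathbf{x} : g_{jk}(\mathbf{x})=g_j(\mathbf{x})\text{ for all }j\},$$

and let $\chi_k$ be the characteristic function of $A_k$. Then $\chi_kh_k=\chi_ku_k$, and $\chi_k\to1$ a.e.

The level sets of $(g_1,\dots,g_n)$ partition the cube into finitely many cells $C$, and every $h_k$ is constant on each cell. By dominated convergence, $\mu(C\cap A_k)\to\mu(C)$. So for large $k$ all cells satisfy $\mu(C)\le2\mu(C\cap A_k)$, the null cells trivially. Multiplying by the value of $|h_k|^p$ on $C$ and summing over the cells gives

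$$\|h_k\|_p^p\le2\|\chi_kh_k\|_p^p\le2\|u_k\|_p^p. \tag{1}$$

Thus $\{h_k\}$ is bounded in the finite-dimensional subspace of $\mathcal{L}_p$ spanned by $g_1,\dots,g_n$. Along a further subsequence it converges to an element $h$ of that subspace. Since $h\in\operatorname{span}_n H_d$, we have $\|f-h\|_p\ge\delta$.

Now split the error $f-u_k$ into its parts on and off $A_k$. By dominated convergence and $h_k\to h$, the first part satisfies

$$\chi_k(f-u_k)=\chi_k(f-h)+\chi_k(h-h_k)\longrightarrow f-h\quad\text{in }\mathcal{L}_p. \tag{2}$$

Hence the second part satisfies

$$\|(1-\chi_k)(f-u_k)\|_p^p=\|f-u_k\|_p^p-\|\chi_k(f-u_k)\|_p^p\longrightarrow\delta^p-\|f-h\|_p^p\le0, \tag{3}$$

so it tends to $0$ in $\mathcal{L}_p$. Adding the two parts gives $f-u_k\to f-h$, that is, $u_k\to h$. □

The extension obtained in [7] is a corollary of this proof.

**Corollary 3.3** (Kainen, Kůrková, and Vogt [7]) *Let $(\Omega,\mu)$ be any measure space, let $1\le p\le\infty$, and let $G$ be a nonempty compact subset of $\mathcal{L}_p(\Omega,\mu)$ consisting of characteristic functions. Then $\operatorname{span}_n G$ is approximatively compact for every positive integer $n$.*

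**Proof.** Let $p<\infty$. A sequence converging in $\mathcal{L}_p$ has a subsequence converging a.e. to the same limit, and a convergent sequence of zeros and ones is eventually constant. So Lemma 3.2 holds for $G$. The only other property of the cube used above is that the cells have finite measure. This can now fail only for the cell where all the $g_j$ vanish. There $h_k=0$, so that cell can be omitted from the sum that gives (1).

For $p=\infty$, distinct elements of $G$ are at distance $1$, so $G$ is finite. Then $\operatorname{span}_n G$ is a finite union of finite-dimensional subspaces, and every bounded sequence in it has a subsequence converging in one of them. □

## 4 Discussion

The proof in [6] follows the coefficients. It sorts the indices $j$ according to whether $a_{jk}$ converges or diverges, and then sorts all subsets of the divergent indices according to whether the corresponding sums of coefficients converge. A closed-range lemma produces limiting coefficients, and the cells with divergent sums are shown to be null. This yields proximinality, and a second computation over the cells yields norm convergence.

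Here inequality (1) replaces both classifications, the closed-range lemma, and the null-cell argument. Relations (2) and (3) then give proximinality and norm convergence together. Three ideas are retained from [6]: taking limits of the half-spaces, partitioning into cells, and observing that a minimizing sequence can leave no error on the vanishing sets (equation (4) there). The simplification lies in the sequence $\{h_k\}$ and in splitting along the single set $A_k$.

An example shows why $\{h_k\}$ behaves better than the coefficients. On $[0,1]$ let

$$u_k(x)=c_k\,\vartheta(x-\tfrac12)-c_k\,\vartheta(x-\tfrac12-2^{-k}).$$

Both half-lines have the same limit, so $h_k=0$ whatever the numbers $c_k$ are. For $c_k=k$, the sequence is minimizing for $f=0$ although its coefficients diverge. For $c_k=2^{k/p}$, a variant of an example in [6], it has norm $1$ and tends to $0$ a.e., so no subsequence converges in norm. Thus boundedness suffices for (1) and (2), but the minimizing property is essential in (3).

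A standard route to approximative compactness in $\mathcal{L}_p$ is to find a subsequence converging a.e. to a member of the set; see Deutsch [3] for a general framework. One then applies Fatou's lemma and F. Riesz's theorem that a.e. convergence together with convergence of norms implies norm convergence. Proposition 3.3 of [2] provides such subsequences in $\mathbb{R}^d$, but it assumes bounds on all compact sets, whereas a minimizing sequence is controlled only on the cube. The proof above needs none of these three results. The identity in (3) plays the role of the Brezis–Lieb lemma [1], but here it is just additivity of the integral.

The detailed comparison above is with the proof in [6]. I had access to [7] only through its abstract, and to the proposition from [2] only through its description in [6]. I therefore cannot compare their proofs with this one line by line, or rule out some overlap.

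## References

[1] H. Brezis and E. Lieb, A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.* **88** (1983), 486–490.

[2] C. K. Chui, X. Li, and H. N. Mhaskar, Neural networks for localized approximation. *Math. Comp.* **63** (1994), 607–623.

[3] F. Deutsch, Existence of best approximations. *J. Approx. Theory* **28** (1980), 132–154.

[4] N. V. Efimov and S. B. Stechkin, Approximative compactness and Čebyšev sets. *Soviet Math. Dokl.* **2** (1961), 1226–1228.

[5] L. Gurvits and P. Koiran, Approximation and learning of convex superpositions. *J. Comput. System Sci.* **55** (1997), 161–170.

[6] P. C. Kainen, V. Kůrková, and A. Vogt, Best approximation by linear combinations of characteristic functions of half-spaces. *J. Approx. Theory* **122** (2003), 151–159.

[7] P. C. Kainen, V. Kůrková, and A. Vogt, Approximative compactness of linear combinations of characteristic functions. *J. Approx. Theory* **257** (2020), 105435.

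[8] V. Kůrková, Approximation of functions by perceptron networks with bounded number of hidden units. *Neural Networks* **8** (1995), 745–750.
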